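# By Any Other Name: Active Attacks on Anonymized Networks and the Exact Value of Locally Bounded Perturbation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active attacker plants fake accounts in a social network so as to recognize chosen users after the network is anonymized. The usual countermeasure is to perturb the edges before release. We determine what this achieves when the perturbation is bounded node by node. Our curator knows the network, the fake accounts and their secret pattern. At each node it may delete an $\alpha$ fraction of the edges and insert a $\beta$ fraction, with a logarithmic additive allowance.

For fixed $\alpha+\beta<1$ and $\varepsilon>0$, we give an attack with $O(\log n)$ accounts that works in every $n$-node network. Given any $b$ targets, with $b$ at least a large constant times $\log n$, it re-identifies a $1-\alpha-\beta/2-\varepsilon$ fraction of them with high probability. Recovery takes time $n^{1+o(1)}b^2$ after reading the graph. In the worst case, no attack with $o(b)$ accounts beats the fraction $1-\alpha-\beta/2$ by more than $o(1)$. The condition on $\alpha+\beta$ is sharp: when $\alpha+\beta\ge1$, any attack with at most $n^{1/5}$ accounts, links and targets has vanishing success on some network.

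**Keywords:** social networks, anonymization, active attacks, local resilience, list decoding

## 1. INTRODUCTION

**Sanitized social networks.** Backstrom, Dwork and Kleinberg [1] showed that removing the names from a social network does not protect its users. Their attacker creates $O(\log n)$ accounts, joins them in a random pattern, and links them to $O(\log^2 n)$ targets. It then finds the pattern in the released graph and follows the links. The argument applies to every network, but it needs the pattern to be released intact.

This suggests a defense: *sanitize* the graph by deleting some edges and inventing others [6]. Experiments have shown both that a little noise stops the original attacks and that modified attacks withstand more of it [8]. Such findings concern one attack and one sanitizer at a time. They leave open whether some clever sanitizer could keep each user's neighborhood roughly right and still stop every attack.

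**The present work: What perturbation can buy.** We answer this question for budgets imposed at each node, and compute the value of the resulting game.

The network $G$ has $n$ users. The attacker knows $n$ and the names of $b$ targets $w_1,\dots,w_b$, but nothing about the edges of $G$, which is fixed in advance. It adds accounts, and links having at least one account as an endpoint. Call the result $G^+$.

The curator sees all of this, including which nodes are fake, and has unlimited computing power. It chooses a graph $R$ on the same nodes and publishes $R$ under uniformly random identifiers. The attacker, using fresh randomness, then guesses at most one identifier for each target. Its *score* is the number of correct guesses.

Let $d(v)$ be the degree of $v$ in $G^+$. Let $\mathrm{del}(v)$ and $\mathrm{ins}(v)$ count the edges at $v$ that the curator deletes and inserts. We call $R$ an *$(\alpha,\beta,s)$-perturbation* if all but at most $s$ nodes satisfy

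$$\mathrm{del}(v)\le\alpha\, d(v)+s,\qquad \mathrm{ins}(v)\le\beta\, d(v)+s .$$

The $s$ exceptional nodes are unconstrained, and may be accounts that the curator has caught. Some such restriction is unavoidable, since a curator who knows the accounts and may erase them all wins trivially.

**Parameters of the attack.** Fix $\alpha+\beta<1$ and $\varepsilon>0$. There is a constant $K$ such that the following holds whenever $s\ge\ln n$ and $Ks\le b\le n$. An attack with at most $Ks$ accounts scores at least $(1-\alpha-\beta/2-\varepsilon)b$ with high probability, in every network and against every $(\alpha,\beta,s)$-perturbation (Theorem 2.1). For polylogarithmic $s$, recovery takes time $n^{1+o(1)}b^2$ after reading the graph.

Taking $s=\lceil\ln n\rceil$, the same order of accounts as in the walk-based attack of [1] suffices to target the entire network. It does so even if the curator alters 99% of the edges at every node, counting deletions and insertions together.

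Section 3 gives defenses that match the success rate, the range of $(\alpha,\beta)$, and the order of the number of accounts. For instance, let $s=\lceil \ln n\rceil$ and $\log n\ll b\le n^{1/6}$, and allow attacks with $o(b)$ accounts and at most $n^{1/5}$ links. The best expected fraction of targets that can be guaranteed over all networks then tends to

$$
\begin{cases}1-\alpha-\beta/2 & \text{if }\alpha+\beta<1,\\[2pt] 0&\text{if }\alpha+\beta\ge1.\end{cases}
$$

Below the threshold, a deleted edge is worth exactly twice as much to the curator as an invented one. Two crude operations are already optimal there: erase the attacker's links to some targets, and make other targets identical in pairs. With a single budget $\delta<1$ covering both kinds of change, the value is $1-\delta$.

**The nature of the attack.** There are three obstacles.

First, the curator can spend its budget on whichever links matter most. We therefore arrange the accounts in three layers. Almost all links of an account lead to the next layer, or from the last layer to the targets. Whatever survives at an account is then useful.

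Second, the attacker must find a badly damaged pattern whose nodes may have degree linear in $n$. The first two layers have low degree, and they reduce the search to $n^{1+o(1)}$ candidates when $s$ is polylogarithmic.

Third, the curator knows the pattern and can forge it elsewhere. But when $\alpha+\beta<1$, most released edges at a node of large degree are real. We accept a node as one of our accounts only if the pattern explains *more than half* of its released edges. A forgery must then use many real edges, and we show that no network has enough of them in the right places.

**Related work.** The closest work is that of Mauw, Ramírez-Cruz and Trujillo-Rasua [8], who formulate robust active attacks and propose giving targets well-separated fingerprints. Their attacks are heuristics evaluated by experiment, and their correctness results assume that the accounts have already been found. The same authors [9] show that an automorphism orbit of size $m$ limits re-identification to probability $1/m$, which we use in Section 3. They also note the lack of theoretical guarantees for random perturbation, whose effectiveness is still described as open in [13]. We know of no earlier active attack proved to survive a constant fraction of adversarial changes in arbitrary networks.

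Budgets at each node come from the local resilience of Sudakov and Vu [12]. Eppstein et al. [5] use a related distance for graph watermarking, where the host graph is random and the decoder holds a copy of it. Passive attacks such as [10] also tolerate noise, but rely on an auxiliary network.

Several of our tools are borrowed. Random patterns, fingerprints given by subsets of accounts, and the decomposition of a partial self-map into paths and cycles all appear in [1]. A head node joined to the other accounts appears in [11]. Nearly disjoint sets are the classical superimposed codes [7], and our list-size bound is of the usual Johnson type. The defense at $\alpha+\beta\ge1$ uses Beck–Fiala rounding [2], and resembles symmetrization of arbitrarily varying channels [3].

## 2. THE LAYERED ATTACK

Section 2.1 specifies the attack, and Section 2.2 proves that it works. Throughout, $[m]=\{1,\dots,m\}$, $r(v)$ is the degree of $v$ in $R$, and $n$ is large.

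### 2.1 Description of the Attack

Fix $0\le\delta<1$ and $0<\varepsilon<1$; one should think of $\delta=\alpha+\beta$. Put $\eta=1-\delta$ and $M(\theta)=6/\theta^4$, and define the constants

$$
\tau_0=\frac1{\lceil 72/\eta^2\rceil},\quad
\gamma=\frac{\eta^2}{32M(\tau_0)},\quad
\tau=\frac1{\lceil 44/(\varepsilon\eta\gamma)\rceil},\quad
p=\frac{\eta^3\tau^6}{1800},
$$

together with $K_0=100/(\tau p)^2$ and $K=2K_0/p^2$.

Let $s\ge\ln n$ be an integer and let $Ks\le b\le n$. Put $\ell=\lceil K_0\ln s\rceil$, and let $k$ be the least multiple of $\ell$ that is at least $K_0s$. Then $k\le 2K_0s$, and

$$s\le p^2k,\qquad k\le p^2b.\tag{1}$$

We use (1) and the smallness of $p$ freely to absorb lower-order terms.

A *$(q,m)$-code* is a list of sets $B_1,\dots,B_m\subseteq[q]$ such that

(i) $|B_i|\le2pq$ for all $i$, and $|B_i\cap B_{i'}|\le2p^2q$ for all $i\ne i'$;

(ii) each element of $[q]$ lies in between $(1-\tau)pm$ and $(1+\tau)pm$ of the sets.

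**The construction.** We create $2k+s+1\le Ks$ accounts.

(1) There are $k$ *taggers* $x_1,\dots,x_k$. For each target $w_i$, choose $C_i\subseteq[k]$ by including each element independently with probability $p$. Link $x_j$ to $w_i$ when $j\in C_i$.

(2) There are $k$ *pointers* $y_{g,h}$, with $g\in[k/\ell]$ and $h\in[\ell]$. Fix an $(\ell,k)$-code $D_1,\dots,D_k$; Claim 1 below shows that random sampling finds one. Link $y_{g,h}$ to $x_j$ when $h\in D_j$. Each group $g$ of pointers thus spells out the indices of all the taggers.

(3) There are $s+1$ *roots*, each linked to every pointer.

**Reading one layer from the previous one.** The subroutine $\mathrm{List}(\varphi,\theta)$ works with a $(q,m)$-code $(B_i)$ and a threshold $\theta\in\{\tau_0,\tau\}$. Its input $\varphi$ is a partial injection from $[q]$ to the nodes of $R$, all of whose values have released degree at most $3pm$. It represents a guess at the location of one layer. For each node $v$ define

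$$Y(v)=\{j\in\operatorname{dom}\varphi:\ \varphi(j)v\in E(R)\},\qquad \mathrm{ov}(i,v)=|Y(v)\cap B_i|.$$

The subroutine forms all pairs $(i,v)$ with

$$|Y(v)|\le pq/\theta\quad\text{and}\quad \mathrm{ov}(i,v)\ge\theta pq.$$

It discards every index $i$ that occurs in more than $M(\theta)$ of these pairs, and returns the set $\Lambda$ of remaining pairs. Claim 2 shows that $\Lambda$ is a union of $M(\theta)$ matchings.

**Recovering the targets given $R$.**

(1) *Generate candidates.* Consider each node $z$ with $r(z)\le3k$. Consider each partial injection $\varphi_0$ from $[\ell]$ to the neighbors of $z$ in $R$ that have released degree at most $3pk$. Run $\mathrm{List}(\varphi_0,\tau_0)$ with the code $(D_j)$, and split the result into $M(\tau_0)$ matchings. From each matching, remove the pairs whose node has released degree outside $[\eta pb/2,\,3pb]$. What remains is a partial injection $\varphi$ from $[k]$ to the nodes of $R$, which we call a *candidate*.

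(2) *Apply the majority test.* For each candidate $\varphi$, compute $\Lambda=\mathrm{List}(\varphi,\tau)$ with the sets $(C_i)$. Say that an edge $\varphi(j)v$ of $R$ is *explained at $j$* if $(i,v)\in\Lambda$ for some $i$ with $j\in C_i$. Let $S$ be the set of $j$ for which more than half of the released edges at $\varphi(j)$ are explained at $j$. Accept the first candidate with $|S|\ge\gamma k$.

(3) *Guess.* Restrict the accepted $\varphi$ to $S$, and run $\mathrm{List}(\varphi|_S,\tau)$ with $(C_i)$. Put $\mu=p|S|$. Let $f(i,v)=\min\{\mathrm{ov}(i,v)/\mu,\,1\}$ for the pairs returned, and $f(i,v)=0$ for all others. Let $F_i=\sum_vf(i,v)$. Independently for each $i$, guess that $w_i$ is $v$ with probability

$$P(i,v)=\max\Big\{0,\ \tfrac32f(i,v)-\tfrac12F_i\Big\},$$

and abstain with the remaining probability.

The last step is well defined. Suppose $P(i,v)>0$ exactly for $v\in U$. Then $\sum_vP(i,v)\le\frac{3-|U|}{2}\sum_{v\in U}f(i,v)$. This forces $|U|\le2$, and the sum is then at most 1.

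### 2.2 Analysis

We prove a statement that covers separate and combined budgets at once. Given $\kappa\in[0,1]$, call a node $v$ *compliant* if

$$\mathrm{del}(v)+\mathrm{ins}(v)\le\delta\,d(v)+2s\quad\text{and}\quad \mathrm{del}(v)+\tfrac12\mathrm{ins}(v)\le\kappa\,d(v)+2s.$$

For an $(\alpha,\beta,s)$-perturbation, take $\delta=\alpha+\beta$ and $\kappa=\alpha+\beta/2$. For a single budget $\delta$, take $\kappa=\delta$. The attacker need not know $\kappa$.

**THEOREM 2.1.** *Fix $0\le\delta<1$ and $0<\varepsilon<1$. Let $n$ be sufficiently large, $s\ge\ln n$ and $Ks\le b\le n$. Take any $n$-node graph $G$, any $b$ targets, and any curator that leaves all but at most $s$ nodes compliant. With probability at least $1-1/n$, the layered attack re-identifies at least $(1-\kappa-\varepsilon)b$ targets. It uses at most $Ks$ accounts and $O(sb)$ links, and recovery takes time $O(|E(R)|)+nb^2\,2^{O(\log^2s)}$.*

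*Proof.* Claims 1 and 3 are the only probabilistic statements about the construction, and neither mentions $R$. Once they hold, the rest applies to all admissible $R$ simultaneously. We use the standard Chernoff and Hoeffding bounds. In particular, a binomial variable with mean at most $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/3}$.

**(CLAIM 1.)** *Random subsets of $[\ell]$ of density $p$ form an $(\ell,k)$-code with probability at least $1/2$. With probability at least $1-n^{-2}$, the sets $C_i$ form a $(k,b)$-code and satisfy*

$$\sum_{i=1}^b\max\{0,\ |C_i\cap S|-p|S|\}\le\tau pkb\qquad\text{for all }S\subseteq[k].\tag{2}$$

A list of $m$ random subsets of $[q]$ fails to be a code with probability at most

$$me^{-pq/3}+m^2e^{-p^2q/3}+2qe^{-\tau^2pm/3}.$$

For $(q,m)=(\ell,k)$ we have $k\ge\ell\ge(K_0/2)\ln k$, so this is below $1/2$. For $(q,m)=(k,b)$ we have $b\ge k\ge K_0\ln n$, so it is below $n^{-3}$.

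For fixed $S\subseteq[k]$ and $I\subseteq[b]$, Hoeffding's inequality gives

$$\Pr\Big[\sum_{i\in I}|C_i\cap S|>p|S||I|+\tau pkb\Big]\le e^{-2\tau^2p^2kb}\le n^{-200b}.$$

A union bound over the at most $4^b$ pairs $(S,I)$ gives (2). This proves Claim 1.

The next claim says that List loses little of the truth and counts few edges twice.

**(CLAIM 2.)** *For any $(q,m)$-code and any valid input, $\Lambda=\mathrm{List}(\varphi,\theta)$ has the following properties.*

*(a) $\Lambda$ is a union of $M(\theta)$ matchings.*

*(b) $\displaystyle\sum_{(i,v)\in\Lambda}\mathrm{ov}(i,v)\le\sum_{j\in\operatorname{dom}\varphi}r(\varphi(j))+\theta pqm$.*

*(c) For any distinct nodes $v_1,\dots,v_m$, we have $\displaystyle\sum_{i:\,(i,v_i)\notin\Lambda}\mathrm{ov}(i,v_i)\le9\theta pqm$.*

Note that $p\le\theta^6/12$, and that

$$\sum_v|Y(v)|=\sum_jr(\varphi(j))\le3pqm.$$

By inclusion–exclusion and property (i), any set $I$ of indices satisfies

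$$\sum_{i\in I}\mathrm{ov}(i,v)\le|Y(v)|+|I|^2p^2q.\tag{3}$$

Suppose a node $v$ occurred in $2/\theta^2$ pairs before the discarding step (this number is an integer). Then (3) would give $2pq/\theta\le pq/\theta+4p^2q/\theta^4$, contradicting the bound on $p$. So each node occurs in fewer than $2/\theta^2\le M(\theta)$ pairs. After discarding, each index also occurs in at most $M(\theta)$ pairs. König's edge-coloring theorem says that a bipartite graph of maximum degree $M$ is a union of $M$ matchings, which gives (a).

A node that occurs in a pair has $|Y(v)|\ge\theta pq$, so at most $3m/\theta$ nodes occur. Summing (3) over them gives (b), since $(3m/\theta)(4p^2q/\theta^4)\le\theta pqm$.

It also follows that there are at most $6m/\theta^3$ pairs before discarding, so at most $\theta m$ indices are discarded. At most $3\theta m$ nodes have $|Y(v)|>pq/\theta$. These two causes account for at most $4\theta m$ terms in (c), each at most $2pq$. Every other term is below $\theta pq$. This proves Claim 2.

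We now show that misplaced taggers can reproduce only a small part of the pattern with real edges. The pattern has about $pkb$ tagger–target links, so the bound below is an $O(p/\eta)$ fraction of it.

**(CLAIM 3.)** *With probability at least $1-n^{-2}$, the following holds. Let $\varphi$ and $\psi$ be partial injections from $[k]$ and $[b]$ to the nodes of $G^+$. Suppose that $\varphi(j)\ne x_j$ and $d(\varphi(j))\le4pb/\eta$ for all $j\in\operatorname{dom}\varphi$. Then at most $15p^2kb/\eta$ pairs $(j,i)$ have both $j\in C_i$ and $\varphi(j)\psi(i)\in E(G^+)$.*

Let $G^0$ be $G^+$ without the tagger–target links. It does not depend on the sets $C_i$. It suffices to treat the larger, non-random family of maps in which the degree condition is imposed in $G^0$. Fix such $\varphi$ and $\psi$. The pairs being counted are of three kinds.

- *The edge $\varphi(j)\psi(i)$ lies in $G^0$.* Since $\psi$ is injective, at most $4pkb/\eta$ pairs have this property. Each has $j\in C_i$ independently with probability $p$. So at most $8p^2kb/\eta$ are counted, except with probability $e^{-p^2kb/3}$.

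- *The node $\varphi(j)$ is a target and $\psi(i)$ is a tagger.* There are at most $k^2\le p^2kb$ such pairs.

- *We have $\varphi(j)=x_{\sigma(j)}$ and $\psi(i)=w_{\pi(i)}$.* Such a pair is counted when $j\in C_i$ and $\sigma(j)\in C_{\pi(i)}$. The partial injection $\sigma$ has no fixed point, so it decomposes into paths and cycles of length at least two. Its domain therefore splits into three classes $J$, each disjoint from $\sigma(J)$. For $j$ in one class, the membership events involved are all distinct, and hence independent. The count for that class is thus binomial with mean at most $p^2kb$. It is at most $2p^2kb$, except with probability $e^{-p^2kb/3}$.

The total is at most $(8/\eta+7)p^2kb\le15p^2kb/\eta$, except with probability $4e^{-p^2kb/3}\le4n^{-33b}$. There are at most $(2n)^{k+b}\le n^{4b}$ choices of $(\varphi,\psi)$, so a union bound proves Claim 3.

Assume from now on that the conclusions of Claims 1 and 3 hold, and fix $R$. Write

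$$t(v)=d(v)-\mathrm{del}(v)=r(v)-\mathrm{ins}(v)$$

for the number of real edges that survive at $v$. Every compliant node satisfies

$$t(v)-\tfrac12r(v)=\tfrac12r(v)-\mathrm{ins}(v)\ \ge\ \tfrac12\eta\, d(v)-s,\tag{4}$$

because both expressions on the left equal $(d(v)-\mathrm{del}(v)-\mathrm{ins}(v))/2$. It also satisfies

$$\eta\, d(v)-2s\ \le\ t(v)\ \le\ r(v)\ \le\ 2d(v)+2s.\tag{5}$$

In $G^+$, a root has degree $k$. A pointer has $(1\pm\tau)pk$ links to taggers and $s+1$ links to roots. A tagger has $(1\pm\tau)pb$ links to targets and at most $k$ links to pointers. By (1) and (5), a compliant root has $r\le3k$, a compliant pointer has $r\le3pk$, and a compliant tagger has $r\in[\eta pb/2,3pb]$. So compliant accounts pass all the degree conditions in step (1).

Given a candidate $\varphi$, call $j\in\operatorname{dom}\varphi$ *good* if $\varphi(j)=x_j$ and $x_j$ is compliant. Call it *bad* otherwise.

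**(CLAIM 4.)** *Some candidate has $|S|\ge\gamma k$.*

One of the $s+1$ roots, say $z$, is compliant. By (5), it keeps at least $\eta k-3s\ge\eta k/2$ links to compliant pointers. So there is a group $g$ and a set $H\subseteq[\ell]$ with $|H|\ge\eta\ell/2$ such that each $y_{g,h}$ with $h\in H$ is compliant and adjacent to $z$ in $R$. Step (1) tries the map $\varphi_0(h)=y_{g,h}$ with domain $H$.

Each of these pointers keeps at least

$$\eta(1-\tau)pk-2s-(s+1)-s\ \ge\ \eta pk/2$$

links to compliant taggers. Hence, for $\varphi_0$ and the code $(D_j)$,

$$\sum_{j:\ x_j\text{ compliant}}\mathrm{ov}(j,x_j)\ge\eta^2p\ell k/4.$$

By Claim 2(c), the pairs $(j,x_j)$ missing from the list contribute at most $9\tau_0p\ell k\le\eta^2p\ell k/8$. Each term is at most $2p\ell$. So the list contains $(j,x_j)$ for at least $\eta^2k/16$ compliant taggers. One of the $M(\tau_0)$ matchings therefore gives a candidate $\varphi$ with at least $2\gamma k$ good indices.

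Now run step (2) on this $\varphi$, obtaining $\Lambda$ and $S$. Let $j\notin S$ be good. At least $t(x_j)-k$ real links from $x_j$ to targets survive, and at most $r(x_j)/2$ edges at $x_j$ are explained. By (4), the number of surviving links $x_jw_i$ that are unexplained is at least

$$\tfrac12\eta(1-\tau)pb-s-k\ \ge\ \eta pb/4.$$

For each such link we have $(i,w_i)\notin\Lambda$, and $j$ contributes 1 to $\mathrm{ov}(i,w_i)$. By Claim 2(c), at most $9\tau pkb/(\eta pb/4)=36\tau k/\eta\le\gamma k$ good indices lie outside $S$. This proves Claim 4.

The algorithm may accept a different candidate from the one just found. The next claim shows that this does no harm.

**(CLAIM 5.)** *For every candidate, $S$ contains at most $\tau k$ bad indices.*

At most $s\le\tau k/2$ indices are mapped to non-compliant nodes. Let $J$ be the set of the remaining bad indices in $S$. For $j\in J$, the node $u=\varphi(j)$ is compliant, differs from $x_j$, and has $r(u)\in[\eta pb/2,3pb]$. By (5),

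$$\eta pb/4-s\ \le\ d(u)\ \le\ 4pb/\eta.$$

More than $r(u)/2$ edges at $u$ are explained at $j$, and at most $\mathrm{ins}(u)$ of these were invented. By (4), the number of explained edges at $u$ that belong to $G^+$ is at least

$$\tfrac12\eta\, d(u)-s\ \ge\ \eta^2pb/10.$$

Split $\Lambda$ into $M(\tau)$ matchings, each viewed as a partial injection $\psi$ on $[b]$. Every edge just counted has the form $\varphi(j)\psi(i)$ with $j\in C_i$, for one of these maps $\psi$. Applying Claim 3 to $\varphi|_J$ and each $\psi$ gives

$$|J|\cdot\frac{\eta^2pb}{10}\le M(\tau)\cdot\frac{15p^2kb}{\eta}.$$

Thus $|J|\le900\,pk/(\eta^3\tau^4)\le\tau k/2$, which proves Claim 5.

It remains to count the correct guesses in step (3). Overlaps now refer to $\varphi|_S$. Let $S'$ be the set of good indices in $S$, so $|S'|\ge|S|-\tau k$.

The surviving real links from good taggers to targets give

$$\sum_i\mathrm{ov}(i,w_i)\ge\sum_{j\in S'}t(x_j)-k^2,$$

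where $k^2\le\tau pkb$. Omitting the pairs not returned by List costs at most $9\tau pkb$, by Claim 2(c). Since $\mathrm{ov}(i,w_i)\le|C_i\cap S|$, capping the overlaps at $\mu$ costs at most $\tau pkb$, by (2). Hence

$$\mu\sum_if(i,w_i)\ \ge\ \sum_{j\in S'}t(x_j)-11\tau pkb.$$

In the other direction, the bad indices have total released degree at most $3\tau pkb$. Claim 2(b) then gives

$$\mu\sum_iF_i\ \le\ \sum_{j\in S'}r(x_j)+4\tau pkb.$$

For $j\in S'$, the second compliance condition gives

$$\tfrac32t(x_j)-\tfrac12r(x_j)=d(x_j)-\mathrm{del}(x_j)-\tfrac12\mathrm{ins}(x_j)\ \ge\ (1-\kappa)pb-2\tau pb.$$

The expected score is $\sum_iP(i,w_i)$, and $P(i,w_i)\ge\frac32f(i,w_i)-\frac12F_i$. Combining the last three displays,

$$\mu\sum_iP(i,w_i)\ \ge\ (1-\kappa)\,p|S|b-22\tau pkb.$$

Since $\mu=p|S|\ge\gamma pk$, the expected score is at least $(1-\kappa-22\tau/\gamma)b\ge(1-\kappa-\varepsilon/2)b$. The guesses are independent, so the score falls below $(1-\kappa-\varepsilon)b$ with probability at most $e^{-\varepsilon^2b/2}\le n^{-2}$. The total failure probability is at most $3n^{-2}\le1/n$.

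For the running time, step (1) tries at most $2n(3k+1)^\ell=n\,2^{O(\log^2s)}$ maps, spending time polynomial in $k$ on each. A candidate is incident to at most $3pkb$ released edges, so computing all of its overlaps and testing it takes time $O(kb^2)$. The number of links is $O(kb+k^2)=O(sb)$. ■

We add two remarks. First, the proof uses compliance only at the accounts and at nodes whose released degree lies in $[\eta pb/2,3pb]$. The curator may do as it likes at all other nodes.

Second, re-identification exposes edges. Suppose $G$ is $\Delta$-regular, every user is a target, and $R$ is an $(\alpha,\beta,s)$-perturbation with $\alpha+\beta<1$. The users who are not correctly identified touch at most a $2(\alpha+\beta/2+\varepsilon)$ fraction of the edges of $G$. Deletions remove at most an $\alpha+O(s/\Delta)$ fraction. So at least a $1-3\alpha-\beta-2\varepsilon-O(s/\Delta)$ fraction of the edges of $G$ are published between users whom the attacker names correctly.

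## 3. MATCHING DEFENSES

We now bound what any attack can do, whatever its running time. The curators in this section use their knowledge of the accounts, as the game allows.

All the bounds rest on the following fact (cf. [9]). If the orbit of $w$ under the automorphisms of $R$ has size $m$, then $w$ is guessed correctly with probability at most $1/m$. To see this, condition on $R$ and on the attacker's construction. Composing the random assignment of identifiers with an automorphism changes neither its distribution nor the published graph. Given the published graph, the identifier of $w$ is therefore uniform over $m$ possibilities.

**The number of accounts.** Let $G$ be complete. If an attack has at most $s$ accounts, the curator can treat them all as exceptional and delete all their links. The expected score is then at most $b/n\le1$. So the $O(s)$ accounts of Theorem 2.1 are optimal up to a constant factor.

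Even with no perturbation, $a$ accounts divide the users of a complete graph into at most $2^a$ orbits, so the expected score is at most $2^a$. Thus $\Omega(\log n)$ accounts are needed to re-identify a constant fraction of $b=n^{\Omega(1)}$ targets.

**Erasing and merging.** Next we show that the success rate cannot be improved.

**THEOREM 3.1.** *Fix $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, and let $G$ be the complete graph on $n$ users, with $n$ large. For every attack with at most $a=o(n)$ accounts, some curator producing $(\alpha,\beta,0)$-perturbations holds the expected score to at most $(1-\alpha-\beta/2)b+2a+2$.*

*Proof.* Let $W_x$ be the set of targets linked to account $x$. For each target $w$, take variables $e_w,m_w\ge0$ with $e_w+m_w\le1$. Maximize $\sum_w(e_w+m_w/2)$ subject to

$$\sum_{w\in W_x}e_w\le\alpha|W_x|,\qquad\sum_{w\in W_x}m_w\le\beta|W_x|\qquad\text{for every account }x.$$

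The point with $e_w=\alpha$ and $m_w=\beta$ for all $w$ is feasible, so the optimum is at least $(\alpha+\beta/2)b$.

The feasible region is a product of $b$ triangles cut by at most $2a$ half-spaces. An optimal vertex therefore lies on a face of the product of dimension at most $2a$. So for all but at most $2a$ targets, $(e_w,m_w)$ is a corner of its triangle. Set the variables of the other targets to zero.

Let $A=\{w:e_w=1\}$ and $T=\{w:m_w=1\}$, dropping one element of $T$ if its size is odd. Then

$$|A|+|T|/2\ \ge\ (\alpha+\beta/2)b-2a-\tfrac12.$$

The curator deletes all links between accounts and $A$. It also pairs up $T$, and links each member to all the accounts linked to its partner.

An account $x$ loses $|W_x\cap A|\le\alpha d(x)$ edges and gains at most $|W_x\cap T|\le\beta d(x)$. A user has degree at least $n-1$ and sees at most $a=o(n)$ changes. No edge is deleted if $\alpha=0$, and none is inserted if $\beta=0$. So all budgets are respected.

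Any two members of $A$ are exchanged by an automorphism of $R$, and so are any two partners in $T$. The expected score is thus at most $(b-|A|-|T|)+1+|T|/2$, which gives the bound. ■

Taking $(\alpha,\beta)=(\delta,0)$ shows that $1-\delta$ is also the right value for a single budget.

**Forging the attacker.** Once $\alpha+\beta$ reaches 1, half of a node's released edges can be invented. The curator can then make a real user and a fake account look exactly alike.

**THEOREM 3.2.** *Fix $\alpha,\beta\ge0$ with $\alpha+\beta\ge1$, and let $n$ be large. Consider any attack for which the numbers of accounts, links and targets are each at most $n^{1/5}$. There are a graph $G$ and a curator that hold its expected score to $O(n^{-1/5})\,b$. The curator satisfies $\mathrm{del}(v)\le\alpha d(v)+2$ and $\mathrm{ins}(v)\le\beta d(v)+2$ at every node.*

*Proof.* By lowering the budgets, we may assume $\alpha+\beta=1$. Put $m=\lfloor n^{1/5}\rfloor$.

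The graph $G$ has $m$ *hubs* $h_1,\dots,h_m$. For each $d\in[m]$, it has $m^2$ *spare* users adjacent exactly to $h_1,\dots,h_d$. All users other than the spares form a clique, which includes the hubs. Assign the roles of hubs and spares uniformly at random among the users who are not targets.

The attack is independent of this assignment. It therefore links to a hub or a spare with probability at most $m(m^3+m)/(n-m)=O(n^{-1/5})$. In that event the curator changes nothing. Otherwise it proceeds as follows, ignoring isolated accounts.

It first selects a set $L$ of the attacker's links such that each account $x$ is incident to $e(x)$ links of $L$, where

$$|e(x)-\beta d(x)|\le2.$$

Such a set exists by the Beck–Fiala argument [2]. Start with weight $\beta$ on every link. Hold fixed the total weight at each account that has at least three fractional links. A link meets at most two accounts, so there are fewer such accounts than fractional links. We can therefore move the fractional weights until one more becomes 0 or 1, and repeat. Once an account's total is no longer held fixed, it changes by at most 2. Note that $L$ is empty if $\beta=0$ and contains every link if $\beta=1$.

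Let $U$ consist of the targets and the users linked to accounts, so $|U|\le2m$. For each $c\in[m]$, choose a spare $x^c$ of degree $d(x)$ for each account $x$. Choose also a clique user $u^c$ for each $u\in U$, outside $U$ and the hubs. There are enough users to make all these choices distinct. The curator now makes three changes.

(1) It deletes the attacker's links outside $L$, and joins each account $x$ to $h_1,\dots,h_{e(x)}$.

(2) It deletes the edges from each $x^c$ to the hubs after $h_{e(x)}$.

(3) For each $c$, it inserts a copy of $L$ on the nodes $x^c$ and $u^c$.

Both $x$ and $x^c$ start with degree $d(x)$. Each loses $d(x)-e(x)\le\alpha d(x)+2$ edges and gains $e(x)\le\beta d(x)+2$. A clique user has degree $(1-o(1))n$ and sees $O(m^2)$ changes. Again there are no deletions if $\alpha=0$ and no insertions if $\beta=0$. So the budgets are respected.

For each $c$, exchanging every $x$ with $x^c$ and every $u$ with $u^c$ is an automorphism of $R$. Every target thus has an orbit of size at least $m+1$. Averaged over the random roles, the expected score is at most $\big(1/(m+1)+O(n^{-1/5})\big)b$. Some fixed $G$ achieves this bound. ■

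Theorems 2.1, 3.1 and 3.2 together give the limiting value stated in the introduction.

## 4. DISCUSSION

Suppose a sanitizer keeps nearly every neighborhood closer to the truth, by a constant factor, than the empty set is. Then it cannot stop an active attacker from naming a constant fraction of a large enough set of targets. This holds however the changes are chosen, even with full knowledge of the attack. The experimental fragility of the original attacks reflects their reliance on exact matching, and is not inherent to active attacks.

Our results have limits. The constants are very large, and we have run no experiments. The guarantee concerns a fraction of the targets and not any particular one, since the curator can choose whom to protect. We make no claim that the accounts are hard to detect, and a curator who finds and removes all of them is outside the model. The defenses of Section 3 use specially chosen networks and knowledge of the accounts, so they show that Theorem 2.1 is tight but are not practical proposals.

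Nothing here conflicts with differential privacy [4]. Randomized response with a constant privacy parameter, for example, inserts far more edges into a sparse graph than our budgets allow when $s$ is polylogarithmic. Methods that resample the graph from a fitted model [13] likewise escape Theorem 2.1 whenever they exceed these budgets.

Two questions seem natural. One is the value of the game for a curator who must sanitize without knowing which accounts are fake. Below the threshold, Theorem 2.1 already gives a lower bound for it. The other is whether, in a realistic random model of $G$, a robust attack can also be made undetectable. That would allow budgets at each node to be replaced by a single budget for the whole graph.
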